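\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks
\begin{document}
\title{Non-stationary Delayed Semi-Bandits with Hidden Confounders: The Costs of Structure Learning and Tracking Do Not Add}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rewards of many arms often change together because a few hidden causes change. We study this situation in the delayed combinatorial semi-bandit with causally related rewards. An agent selects $s$ of $N$ base arms for $T$ rounds and receives feedback after a delay $D$. The means change at most $\Upsilon$ times, at unknown instants. The changes come from $r$ unobserved confounders, which act on the arms through one of $e^H$ candidate structures. For $\Upsilon\ge H$ and long horizons, we develop a policy whose dynamic regret is
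\[
\tilde O\Big(\sqrt{sr\Upsilon T}+\sqrt{NT}\,(rH\Upsilon)^{1/4}+s\Upsilon D\Big).
\]
We prove a matching lower bound when $rHN\le s^2$, and without this restriction for contextual bandits. The outer terms are the regret of an agent that knows the structure. The middle term can exceed, by a power of $N$, the sum of the cost of tracking a known structure and the cost of learning in a stationary environment. We also prove that, in the contextual version, no policy attains the optimal rate without knowing $\Upsilon$, although the changes are fixed in advance.
\end{abstract}

\section{Introduction}
An agent in a changing environment must repeatedly relearn which decisions are good, often from late feedback. In many applications, however, only a small part of the environment changes. A new virus variant, a holiday season or a cold spell moves the infection numbers of all regions at once, while the sensitivity of each region to these causes stays the same. An agent that knew the sensitivities would need to re-estimate only a few numbers after each change.

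Ghoorchian and Maghsudi \cite{GM} introduced the non-stationary delayed combinatorial semi-bandit with causally related rewards (NDC bandit), in which a fixed causal structure coexists with changing means. Their premise is that learning the structure helps the agent to cope with changes and delays. In their model, though, the means of all base arms change freely. They name confounding variables and contexts as the two directions for future work.

We take up both directions and let hidden confounders be the source of the non-stationarity. The agent observes neither the confounders nor the change points, and it does not know how the confounders act on the arms. We ask how much this fixed, unknown structure is worth, and obtain three answers.

First, the structure reduces the leading cost of non-stationarity from $\sqrt{sN\Upsilon T}$ to $\sqrt{sr\Upsilon T}$. This needs no assumption on gaps, on the spacing of the changes, or on the diversity of the values that the confounders take.

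Second, learning and tracking interact. For constant $r$, an unknown structure costs $\tilde O(\sqrt{NHT})$ in a stationary environment. With $\Upsilon$ changes, it costs $\sqrt{NT}(H\Upsilon)^{1/4}$. To see why, take $s=1$ with contexts, and let a confounder shift one unknown arm per context by $\pm\epsilon$, with a fresh sign after each change. One stationary segment gives a signal-to-noise ratio of about $\epsilon^2T/(N\Upsilon)$. Since the sign is unknown, the information about the structure is only the \emph{square} of this ratio. Collecting $H$ nats from $\Upsilon$ segments therefore requires $\epsilon T\gtrsim\sqrt{NT}(H\Upsilon)^{1/4}$.

Third, an environment with many such changes can look stationary to every agent that explores sparingly. As a result, not knowing $\Upsilon$ has a polynomial price.

\subsection{Related Works}
Semi-bandits with causally related rewards are studied in \cite{NGM,GM,NBBM}. None of these works has confounders. Without structure, the optimal dynamic regret is $\tilde O(\sqrt{N\Upsilon T})$ for bandits \cite{AGO} and $\tilde O(\sqrt{sN\Upsilon T})$ for semi-bandits \cite{CWZZ}. For contextual bandits with $e^H$ policies, \cite{CLLW} obtains $\tilde O(\sqrt{NH\Upsilon T})$, and \cite{WL} gives a general reduction. These methods restart after a change and so discard what they have learned about the structure. None of them needs $\Upsilon$. The impossibility result of \cite{MZ} for an unknown number of switches uses an adaptive adversary; see \cite{Zhang} for the oblivious case. Our impossibility result concerns oblivious, piecewise-stationary environments.

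The closest line of work is representation learning in linear bandits, where several tasks share a subspace. In \cite{YHLD,HCJLW}, the tasks are played in parallel, and the lower bounds are sums of a per-task term and a representation term. Sequential tasks are treated in \cite{Qin} under a diversity assumption. The authors of \cite{DWZ} remove that assumption for ellipsoidal action sets and known task boundaries, at the cost of a term of order $T^{2/3}$. For general representation classes, the bound in \cite{LZDH} multiplies the per-task term by a complexity measure of the entire class. These settings differ from ours in their action sets and feedback. We need neither diversity nor task boundaries, and we obtain matching bounds that contain an interaction term.

Delay has an additive cost in stationary linear bandits \cite{SZM}. In \cite{VGM}, a stationary structure reduces the cost of delay in a changing environment, but the changing part is observed through immediate signals.

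Our proofs borrow several ideas. Estimating a misfit more accurately than the underlying parameter goes back to \cite{KV} and is used for bandit model selection in \cite{FKL}. Second-order estimation of a subspace from many small tasks appears in \cite{KSSKO}. We also use successive differences \cite{vN}, model-averaged designs \cite{Lauter}, phased elimination \cite{LSW}, the Prod update \cite{CMS}, interleaved copies for delayed feedback \cite{WO}, and the second-moment method \cite{IS}.

Section \ref{sec:problem} states the problem, Section \ref{sec:policy} the policy, and Section \ref{sec:theory} the theorems. Section \ref{sec:numbers} compares the rates and Section \ref{sec:end} concludes. All proofs are in the Appendix.

\section{Problem Formulation}\label{sec:problem}
There are $N$ base arms with instantaneous rewards $\mathbf b_t\in[0,1]^N$, independent across arms and rounds. Their means are $\boldsymbol\beta_t=\boldsymbol\Lambda\boldsymbol\theta_t$. Here $\boldsymbol\theta_t\in\mathbb R^r$ is the vector of \emph{confounders}, and $\boldsymbol\Lambda$ is a fixed unknown matrix. A static baseline counts as one constant confounder. The sequence $(\boldsymbol\theta_t)$ is fixed in advance and changes at most $\Upsilon$ times within the horizon $T\ge3$.

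\textbf{Game Protocol:}
In round $t$, the agent selects a super arm $\mathbf x_t\in\{0,1\}^N$ with $s$ base arms; selecting fewer never helps. As in \cite{GM}, the inputs $\mathbf z_t=\operatorname{diag}(\mathbf b_t)\mathbf x_t$ propagate through an acyclic graph with nonnegative weights according to $\mathbf y_t=\mathbf A\mathbf y_t+\mathbf z_t$. The payoff is $\mathbf 1^\top\mathbf y_t=\mathbf w^\top\mathbf z_t$, where $\mathbf w^\top=\mathbf 1^\top(\mathbf I-\mathbf A)^{-1}$. The pair $(\mathbf z_t,\mathbf y_t)$ arrives at the end of round $t+D$.

We treat $\mathbf w$ as known. If the rewards are positive, playing each base arm alone reveals it within $N+D$ rounds. We measure payoffs in units of $\max_i\mathbf w[i]$. Thus, a selected arm pays and reveals $g_t[i]=\mathbf w[i]\mathbf b_t[i]/\max_k\mathbf w[k]\in[0,1]$, whose mean we denote by $\mu_t[i]$.

All vectors $\mu_t$ lie in one subspace $V^*$ of dimension at most $r$. We call it the \emph{structure}. The agent knows a finite family $\cF\ni V^*$ of such subspaces, with $|\cF|\le e^H$ and $H\ge1$. Corollary \ref{cor} covers a completely unknown $\boldsymbol\Lambda$.

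\textbf{Contextual Version:}
Here $s=1$. Before choosing, the agent sees a context $c_t$, drawn independently from a known distribution with positive probabilities $\rho(c)$ on a finite set. The mean vector $\mu_t$ is indexed by pairs $(c,i)$ and again lies in some $V^*\in\cF$. In other words, the reward is a changing linear function of one of $e^H$ fixed feature maps.

To treat both versions together, we call a base arm, respectively a pair $(c,i)$, an \emph{item}. A randomized decision is described by the vector $p$ of probabilities with which the items are played. The feasible set is, respectively,
\[
\cP=\Big\{p\in[0,1]^N:\sum_ip_i=s\Big\}\quad\text{or}\quad
\cP=\Big\{p\ge0:\sum_ip_{(c,i)}=\rho(c)\ \ \forall c\Big\}.
\]
Let $\rho_i=1$ for a base arm and $\rho_{(c,i)}=\rho(c)$ for a pair. In both versions, every $p\in\cP$ satisfies $p_i\le\rho_i$ and $\sum_ip_i=s$, and $\sum_i\rho_i=N$.

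\textbf{Expected Regret:}
The \emph{gap} of $p$ under $\mu$ is $\max_{q\in\cP}\langle\mu,q-p\rangle$. We write $\cN_\mu(\Delta)$ for the set of points of $\cP$ with gap at most $\Delta$. If $p_t$ is the decision in round $t$, the dynamic regret is
\[
\mathcal R_T=\E\sum_{t=1}^T\max_{q\in\cP}\langle\mu_t,q-p_t\rangle .
\]

\section{Decision-Making Strategy}\label{sec:policy}
Our policy, CAST (Consensus and Audits for Structured Tracking), works at several levels of precision. Each level keeps a distribution over the candidate structures and tracks the means by their consensus. The exploration needed for this depends on $r$ and not on $N$. The consensus can be wrong, so each level occasionally explores much more intensely and uses this \emph{audit} to reweight the candidates.

\subsection{Schedule and Sampling}
Let $L$ be the smallest odd integer with $L\ge8\ln(20NT^2)$, and set
\[
\kappa=\sqrt{\frac{srT}{\Upsilon}}+\sqrt{\frac{NT}{\Upsilon}}\Big(\frac{rH}{\Upsilon}\Big)^{1/4}+\sqrt{Ns},\qquad
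n_0=L\Big\lceil\frac{4000\kappa}{s}\Big\rceil,\qquad \tau=sn_0 .
\]
Level $j$ has precision $\Delta_j=2^{-j}s$ and block length $n_j=2^jn_0$, so that $n_j\Delta_j=\tau$. If $n_1>T/\Upsilon$, the policy plays arbitrarily. Otherwise, let $J$ be the largest index with $n_J\le T/\Upsilon$, and let $\ell=n_J$. Let $\alpha$ be the largest integer power of two not exceeding $H/\Upsilon\le1$. Define
\[
\gamma_j=n_j/\ell,\qquad \alpha_j=\max\{\gamma_j,\alpha\},\qquad \eta=8000\,\alpha LN\ell/\tau^2 .
\]
Level $j$ is \emph{fine} if $\gamma_j\ge\alpha$ and \emph{coarse} otherwise.

A \emph{frame} consists of $J$ consecutive rounds, one for each level $j=1,\dots,J$. We schedule $2\Upsilon\ell\ge T$ frames and stop after round $T$. Level $j$ groups the frames into \emph{blocks} of $n_j$ frames, and the blocks into \emph{periods} of $1/\alpha_j$ blocks. In each period, it audits one uniformly random block. The \emph{intensity} of a block is $\lambda=\gamma_j/\alpha_j$ if it is audited and $\lambda=\gamma_j$ otherwise.

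To \emph{explore $p$ around $\bar p$ at intensity $\lambda$}, draw super arms $X$ and $\bar X$ with marginals $p$ and $\bar p$. We use dependent rounding (fact F1 in the Appendix) for this; in the contextual version, both are drawn for the current context. Pair the items of $X$ with those of $\bar X$, pairing common items with themselves. \emph{Activate} each item of $X$ independently with probability $\lambda$. Play $\bar X$ with every activated item substituted for its partner. The resulting marginals are $(1-\lambda)\bar p+\lambda p$. When the feedback arrives, record
\begin{equation}\label{eq:Y}
Y[i]=\frac{g[i]\,\mathbb I\{i\text{ is activated}\}}{\lambda\sqrt{p_i}} .
\end{equation}
Note that $Y$ does not depend on $\bar p$.

\subsection{Online Structure Learning under Delayed Feedback}
Each block explores one point $p>0$, its \emph{design}. Let $\Pi_V$ be the orthogonal projection onto $\operatorname{diag}(\sqrt p)V$. Split the block into $L$ parts of $n=n_j/L$ frames, and put $m=\lambda n$. For a part with records $Y_1,\dots,Y_n$ and average $\bar Y$, the \emph{score} of a candidate is
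\[
Q_V=\|\Pi_V\bar Y\|^2-\frac1{2n^2}\sum_{t=1}^n\|\Pi_V(Y_t-Y_{t+1})\|^2,\qquad Y_{n+1}:=Y_1 .
\]
The second term removes the contribution of the noise, whose variance is unknown. Let $W(V,V')=\eta m(Q_V-Q_{V'})$. An audited block yields a \emph{gain} $\Gamma(V,V')$ as follows.
\begin{itemize}
\item At a fine level, $\Gamma$ is the value of $W$ in the first part, clipped to $[-\frac12,\frac12]$.
\item At a coarse level, let $\tilde W$ be the median of $W$ over the $L$ parts. Then $\Gamma=\frac12\operatorname{sign}(\tilde W)\,\mathbb I\{|\tilde W|\ge\frac12\}$.
\end{itemize}
The distribution $\pi$ on $\cF$ that was used in the period is then updated by
\begin{equation}\label{eq:update}
\pi(V)\leftarrow\pi(V)\big(1+\E_{V'\sim\pi}\Gamma(V,V')\big).
\end{equation}
Since $\Gamma$ is antisymmetric, $\pi$ remains a distribution. Level $j$ keeps $c_j=1+\lceil D\alpha_j/n_j\rceil$ distributions, initially uniform, and uses them in rotation, one per period. Hence each update is complete before that distribution is needed again.

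\subsection{Adaptive Decision Vector Selection}
Every block outputs a convex subset of $\cP$. Let $\cK_j(f)$ be the output of the last level-$j$ block that ends before frame $f-D$. We set $\cK_j(f)=\cP$ if there is no such block or if $j=0$.

Let $U_V$ be a matrix whose columns form a basis of $V$. A level-$j$ block that starts in frame $f$ uses the design
\begin{equation}\label{eq:design}
p=\operatorname*{argmax}_{q\in\cK_{j-1}(f)}\ \frac1r\,\E_{V\sim\pi}\ln\det\big(U_V^\top\operatorname{diag}(q)U_V\big)+\frac1N\sum_i\rho_i\ln q_i .
\end{equation}
In each part, candidate $V$ estimates the mean of item $i$ by $(\Pi_V\bar Y)[i]/\sqrt{p_i}$. Take a median of these estimates under $V\sim\pi$, then the median over the $L$ parts, and clip to $[0,1]$. This gives $\hat\mu[i]$. The output of the block is
\begin{equation}\label{eq:output}
\cN_{\hat\mu}(3\Delta_j/2).
\end{equation}
This set contains a strictly positive point, so \eqref{eq:design} is well defined.

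A change can make a design expensive while its block is still running. Therefore, a design is explored only as long as the coarser levels approve it, as shown in \textbf{Algorithm \ref{alg}}.

\begin{algorithm}[t]
\caption{CAST}\label{alg}
\begin{algorithmic}[1]
\FOR{each frame $f$}
\STATE Choose $\bar p\in\bigcap_{i\le k}\cK_i(f)$ for the largest $k\le J$ for which this set is nonempty.
\FOR{$j=1,\dots,J$}
\STATE If a level-$j$ block starts, compute its design $p$ by \eqref{eq:design}.
\IF{$p\in\cK_i(f)$ for all $0\le i\le j-2$}
\STATE Explore $p$ around $\bar p$ at the intensity of the block.
\ELSE
\STATE Play $\bar p$ and declare the block \emph{void}.
\ENDIF
\ENDFOR
\STATE Process the blocks whose feedback is now complete. A void block outputs $\cP$. Any other block outputs \eqref{eq:output} and, if audited, triggers \eqref{eq:update}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}
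Throughout, $c$ and $C$ denote positive absolute constants, and
\[
\Psi=\sqrt{sr\Upsilon T}+\sqrt{NT}\,(rH\Upsilon)^{1/4}+s\Upsilon D .
\]

\begin{theorem}\label{thm:upper}
In both versions, for every family $\cF$ and every integer $\Upsilon\ge H$, CAST satisfies
\[
\mathcal R_T\le C\ln^5(NT)\,\big(\Psi+\Upsilon\sqrt{Ns}\big)
\]
in every environment with at most $\Upsilon$ changes. If $T\ge N\Upsilon/r$, then $\Upsilon\sqrt{Ns}\le\Psi$.
\end{theorem}
\begin{proof} See Appendix \ref{app:upper}. \end{proof}

\begin{theorem}\label{thm:lower}
Let $N\ge8$, $r\ge2$ and $8\ln(NT)\le H\le\Upsilon\le T$. Consider either
\begin{enumerate}
\item[(a)] the semi-bandit with $N\ge24s$ and $rHN\le s^2$, or
\item[(b)] the contextual version with $T\ge Nr\Upsilon\ln T$ and a suitable context distribution.
\end{enumerate}
There is a family $\cF$ with $|\cF|\le e^H$ on which every policy has $\mathcal R_T\ge c\min\{sT,\Psi\}$ in some environment with at most $\Upsilon$ changes.
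\end{theorem}
\begin{proof} See Appendix \ref{app:lower}. \end{proof}

In these ranges, with $T\ge N\Upsilon/r$, the two theorems determine the worst-case minimax regret over families of a given size, up to logarithms. The upper bound also applies when nothing is known about the confounders except their number.

\begin{corollary}\label{cor}
In the semi-bandit with $\Upsilon\ge Nr$, one policy achieves, for every matrix $\boldsymbol\Lambda$,
\[
\mathcal R_T=\tilde O\Big(\sqrt{sr\Upsilon T}+N^{3/4}\Upsilon^{1/4}\sqrt{rT}+s\Upsilon D+\Upsilon\sqrt{Ns}\Big).
\]
Suppose also that $\Upsilon\ge N^3/s^2$, $T\ge N\Upsilon/r$ and $2\le r\le s\le N/2$. Then the minimax regret is $\tilde\Theta(\min\{sT,\sqrt{sr\Upsilon T}+s\Upsilon D\})$, whether or not $\boldsymbol\Lambda$ is known.
\end{corollary}
\begin{proof} See Appendix \ref{app:cor}. \end{proof}

CAST takes $\Upsilon$ as an input. The next theorem shows that this cannot be avoided in general.

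\begin{theorem}\label{thm:adapt}
Let $N\ge8$, $r=3$, $D=0$ and $8\ln(NT)\le H\le\Upsilon\le T/(N\ln T)$. There is a contextual problem with $|\cF|\le e^H$ and the following property. Suppose a policy has regret at most $R_0$ in all stationary environments, and at most $R_1$ in all environments with at most $\Upsilon$ changes, where $R_1\ge R_0\ge\sqrt{NHT}$. Then
\[
R_0R_1^3\ge c\,N^2H\Upsilon T^2/\ln T .
\]
\end{theorem}
\begin{proof} See Appendix \ref{app:adapt}. \end{proof}

\section{Comparison of the Rates}\label{sec:numbers}
\textbf{Table \ref{tab}} evaluates the bounds in the contextual version for $r=3$, $D=0$ and a long horizon. At $\Upsilon=HN$, tracking alone and learning alone each cost about $\sqrt{NHT}$, but together they cost $N^{1/4}$ times more. At $\Upsilon=HN^2$, an agent that knows $\Upsilon$ does as well as one that knows the structure. An agent that insists on regret $\tilde O(\sqrt{NHT})$ in stationary environments loses a factor $N^{1/6}$ there.

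\begin{table}[h]
\centering
\caption{Regret divided by $\sqrt{HT}$, up to logarithmic factors.}\label{tab}
\begin{tabular}{l|cccc}
\hline
 & $\Upsilon=H$ & $\Upsilon=HN$ & $\Upsilon=HN^2$ & $\Upsilon=HN^3$\\
\hline
Known structure, $\Upsilon$ changes & $1$ & $N^{1/2}$ & $N$ & $N^{3/2}$\\
Unknown structure, no changes (upper bound) & $N^{1/2}$ & $N^{1/2}$ & $N^{1/2}$ & $N^{1/2}$\\
Minimax (Theorems \ref{thm:upper} and \ref{thm:lower}) & $N^{1/2}$ & $N^{3/4}$ & $N$ & $N^{3/2}$\\
Lower bound if $R_0=\tilde O(\sqrt{NHT})$ & $N^{1/2}$ & $N^{5/6}$ & $N^{7/6}$ & $N^{3/2}$\\
Restarting \cite{CLLW,WL} & $\sqrt{HN}$ & $\sqrt H N$ & $\sqrt HN^{3/2}$ & $\sqrt HN^2$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:end}
A fixed hidden structure can replace the number of arms by the number of confounders in the leading cost of non-stationarity. However, the changes also slow down the learning of that structure, and they can prevent adaptation to their own number.

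Several questions remain open. CAST enumerates $\cF$, so the policy of Corollary \ref{cor} takes exponential time. Our semi-bandit lower bound needs $rHN\le s^2$, and we do not claim that the second term of Corollary \ref{cor} is tight. We have also not determined the minimax regret for $\Upsilon<H$, or whether the term $\Upsilon\sqrt{Ns}$ is necessary.

\section{Appendix}
\subsection{Notations and Standard Facts}
Besides the inequalities of Hoeffding and Pinsker, we use two facts.

\emph{F1 (dependent rounding \cite{Srin}).} For $p\in[0,1]^N$ with integer sum $s$, there is a random $s$-subset $X$ with $\PP(i\in X)=p_i$ and $\PP(i,k\in X)\le p_ip_k$ for $i\ne k$.

\emph{F2 (Chernoff bound; see \cite{Hoef} for the hypergeometric case).} Let $Z$ be hypergeometric with mean at most $a$, or a sum of indicators whose conditional probabilities given the past sum to at most $a$. Then $\PP(Z\ge z)\le2^{-z}$ for $z\ge6a$.

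In the analysis of CAST, we keep the environment constant after round $T$ and bound the regret of all $2\Upsilon\ell\le2T$ frames. The parameters satisfy $4000L\kappa\le\tau\le8000L\kappa$. Consequently, in every level-$j$ block,
\begin{equation}\label{eq:param}
m\Delta_j^2\ge\frac{\tau^2}{L\ell}\ge4000^2sr,\qquad
\eta\le\frac{\sqrt{\alpha/r}}{2000},\qquad
\frac{\eta sL}{\ell}\le\frac{\alpha}{2000}.
\end{equation}
Let $\vartheta_j=\Delta_j^2/(8000N)$. In an audited block,
\begin{equation}\label{eq:signal}
\eta m\vartheta_j=\alpha/\alpha_j .
\end{equation}
For a round of a block with design $p$, put $\nu_t=\operatorname{diag}(\sqrt p)\mu_t$ and $e_t^V=(I-\Pi_V)\nu_t$. Thus $e_t^{V^*}=0$. A block is \emph{clean} if it is not void and $\mu_t$ is constant over its frames; we then drop the index $t$. A clean level-$j$ block that starts in frame $f$ is
\begin{itemize}
\item \emph{misled} if $\pi\{V:\|e^V\|^2>\vartheta_j\}>1/4$;
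\item \emph{faulty} if $\sum_iq_i|\hat\mu[i]-\mu[i]|>\Delta_j/5$ for some $q\in\cK_{j-1}(f)$.
\end{itemize}

Since \eqref{eq:Y} does not depend on $\bar p$, the outputs of the levels $i<j$ are independent of the audit positions, draws $X$, activations and rewards of level $j$. When we analyze a period of level $j$, we condition on all these outputs and on the earlier periods of level $j$. This fixes $\pi$ and the designs, and it determines which blocks are void or misled. The audited block is still uniform. Given its position, the records of a non-void block are independent.

\subsection{Main Results}
We need five lemmas for Theorem \ref{thm:upper}.

\begin{lemma}\label{lem:basic}
The record \eqref{eq:Y} has mean $\nu_t$ and covariance at most $(3/\lambda)I$. The design \eqref{eq:design} satisfies, for all $q\in\cK_{j-1}(f)$,
\[
\sum_iq_ih_i\le2r,\qquad\sum_i\frac{q_i^2}{p_i}\le2N,\qquad\text{where }h_i=\frac{\E_{V\sim\pi}\Pi_V[i,i]}{p_i}.
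\]
\end{lemma}
\begin{proof}
The mean is immediate. Identify $X$ with its indicator vector. Its covariance matrix has zero row sums and nonpositive off-diagonal entries, by F1 or because $s=1$. By diagonal dominance, it is at most $2\operatorname{diag}(p)$. For any vector $a$, this gives $\Var\E[a^\top Y\mid X]\le2\|a\|^2$. Given $X$, the coordinates of $Y$ are independent, so $\E\Var(a^\top Y\mid X)\le\|a\|^2/\lambda$.

The gradient of the objective in \eqref{eq:design} at $p$ has entries $h_i/r+\rho_i/(Np_i)$. Its inner product with $p$ is at most $2$. By optimality, so is its inner product with $q$. It remains to use $q_i\le\rho_i$.
\end{proof}

\begin{lemma}\label{lem:track}
A clean block that is not misled is faulty with probability at most $1/(2T)$.
\end{lemma}
\begin{proof}
Call $V$ good if $\|e^V\|^2\le\vartheta_j$. Fix a part and let $\xi=\bar Y-\nu$, whose covariance is at most $(3/m)I$. The error of candidate $V$ on item $i$ is $((\Pi_V\xi)[i]-e^V[i])/\sqrt{p_i}$.

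Candidates of total mass at least $1/2$ err by at least as much as the median does. Among them, the good ones have mass at least $1/4$. Hence the error of the median is at most
\[
4a_i+\frac{4\,\E_{V\sim\pi}|(\Pi_V\xi)[i]|}{\sqrt{p_i}},\qquad
a_i=\frac{\E_{V\sim\pi}\big[\mathbb I\{V\text{ good}\}\,|e^V[i]|\big]}{\sqrt{p_i}} .
\]
We have $\E(\Pi_V\xi)[i]^2\le3\Pi_V[i,i]/m$. By Markov's inequality, the error is at most $4a_i+16\sqrt{3h_i/m}$ with probability at least $3/4$. Therefore $\hat\mu[i]$ violates this bound with probability at most $e^{-L/8}$.

By Markov's inequality again, the violating items have total $\rho$-weight at most $\Delta_j/10$, except with probability $10Ne^{-L/8}/\Delta_j\le1/(2T)$. Here we used $\Delta_j\ge\tau/\ell\ge1/T$. On that event, the Cauchy--Schwarz inequality, Lemma \ref{lem:basic} and \eqref{eq:param} give
\[
\sum_iq_i|\hat\mu[i]-\mu[i]|\le4\sqrt{2N\vartheta_j}+16\sqrt{6sr/m}+\frac{\Delta_j}{10}\le\frac{\Delta_j}5 .\qedhere
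\]
\end{proof}

\begin{lemma}\label{lem:gain}
Consider a non-void audited block of level $j$ that contains $k$ changes. For $V\in\cF$, let $\Gamma=\Gamma(V^*,V)$. Then
\[
\E[\Gamma-\Gamma^2]\ge\frac{\alpha}{8\alpha_j}\,\mathbb I\{k=0,\ \|e^V\|^2>\vartheta_j\}-\frac{4\eta\lambda sk}{n}-\delta_j,
\]
where $\delta_j=81\eta^2r$ at a fine level and $\delta_j=e^{-L/8}$ at a coarse level.
\end{lemma}
\begin{proof}
\emph{Moments of $W$.} Fix a part, and write $e_t=e_t^V$ with average $\bar e$. Let $B=\Pi_{V^*}-\Pi_V$. Then $B\nu_t=e_t$, $\nu_t^\top B\nu_{t'}=\langle e_t,e_{t'}\rangle$ and $\operatorname{tr}B^2\le2r$. The diagonal terms of the scores cancel, so
\[
Q_{V^*}-Q_V=\frac1{n^2}\sum_{t<t'}c_{tt'}Y_t^\top BY_{t'},
\]
where $c_{tt'}=3$ for cyclic neighbors and $c_{tt'}=2$ otherwise. Its mean is $\|\bar e\|^2-d$, where
\[
d=\frac1{2n^2}\sum_t\|e_t-e_{t+1}\|^2\le\frac{sk}{n^2}.
\]
Indeed, at most $2k$ of the cyclic differences are nonzero, and each has squared norm at most $s$.

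With $\xi_t=Y_t-\nu_t$, the centered statistic is the sum of the two uncorrelated terms
\[
\frac1{n^2}\sum_t\xi_t^\top(2n\bar e+e_{t-1}-2e_t+e_{t+1})\quad\text{and}\quad\frac1{n^2}\sum_{t<t'}c_{tt'}\xi_t^\top B\xi_{t'} .
\]
The second differences $e_{t-1}-2e_t+e_{t+1}$ sum to zero, and their squared norms sum to at most $8n^2d$. By Lemma \ref{lem:basic}, the first term thus has variance at most $12(\|\bar e\|^2+d)/m$. The summands of the second term are uncorrelated, so its variance is at most $n^{-4}\cdot\frac{n^2}2\cdot9\cdot(3/\lambda)^2\cdot2r=81r/m^2$.

Let $w=\eta m\|\bar e\|^2$ and $b=\eta md\le\eta\lambda sk/n$. We have shown that
\begin{equation}\label{eq:moments}
\E W=w-b,\qquad\Var W\le12\eta(w+b)+81\eta^2r .
\end{equation}
If the indicator in the lemma equals one, then $w\ge\alpha/\alpha_j$ by \eqref{eq:signal}. Since $\Gamma-\Gamma^2\ge-3/4$, the lemma is trivial when $\eta\lambda sk/n\ge1/4$. So assume $b<1/4$ in every part.

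Chebyshev's inequality, \eqref{eq:moments} and $\eta\sqrt r\le1/2000$ give
\begin{align}
\PP(W\le-\tfrac12)&\le48\eta+1296\eta^2r\le\tfrac18,\label{eq:cheb1}\\
\PP(W<\tfrac12)&\le240\eta+1296\eta^2r\le\tfrac18\qquad\text{if }w\ge1.\label{eq:cheb2}
\end{align}

\emph{Coarse level.} Here $\alpha/\alpha_j=1$. By \eqref{eq:cheb1} and Hoeffding's inequality, $\PP(\Gamma=-\frac12)\le e^{-L/8}$. If the indicator equals one, \eqref{eq:cheb2} gives $\PP(\Gamma\ne\frac12)\le e^{-L/8}$. The claim follows.

\emph{Fine level.} If $w\ge1$, then \eqref{eq:cheb2} gives $\E[\Gamma-\Gamma^2]\ge1/8$. Let $w<1$. We have $\Gamma-\Gamma^2\ge\varphi(W)$ for $\varphi(x)=\frac14-(\frac12-x)_+^2$. The derivative of $\varphi$ is $2$-Lipschitz and is at most $3/2$ on $[-\frac14,\infty)$. Moreover, $\varphi(w)\ge w/4$. Therefore
\[
\E[\Gamma-\Gamma^2]\ge\varphi(w-b)-\Var W\ge\frac w8-2b-81\eta^2r .\qedhere
\]
\end{proof}

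\begin{lemma}\label{lem:faults}
The number $F_j$ of faulty blocks of level $j$ satisfies $\tau\,\E F_j\le C\Upsilon(\tau+sD)$.
\end{lemma}
\begin{proof}
We have $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$. Hence, by Jensen's inequality, each update \eqref{eq:update} increases $\ln\pi(V^*)$ by at least $\E_{V\sim\pi}[\Gamma-\Gamma^2]$. Over the $c_j$ distributions, the total increase is at most $c_jH$.

Each block is audited with probability $\alpha_j$, and then $\alpha_j\lambda/n=L/\ell$. Let $M_j$ be the number of misled blocks. Summing Lemma \ref{lem:gain} over the periods gives
\[
c_jH\ge\frac{\alpha}{32}\,\E M_j-\frac{4\eta sL\Upsilon}{\ell}-\delta_j\cdot(\text{number of periods}).
\]
A fine level has $2\Upsilon$ periods, and a coarse level has at most $2T$. By \eqref{eq:param} and $\alpha\Upsilon\le H$, each subtracted term is at most $H$. Since $\alpha>H/(2\Upsilon)$, we get $\E M_j\le64(c_j+2)\Upsilon$.

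Lemma \ref{lem:track} gives $\E F_j\le\E M_j+1$. Finally, $c_j\le2+D/n_j$ and $\tau/n_j\le s$.
\end{proof}

Every frame is called \emph{$0$-safe}. For $j\ge1$, frame $f$ is \emph{$j$-safe} if
\begin{enumerate}
\item[(i)] $f>jD+4n_j$, and $\mu_t$ is constant over the frames $f-jD-4n_j,\dots,f$; and
\item[(ii)] no faulty block of level at most $j$ starts in a frame $f-kD-u$ with $0\le k\le j$ and $0\le u\le4n_j$.
\end{enumerate}
A $j$-safe frame is $i$-safe for all $i\le j$.

\begin{lemma}\label{lem:safe}
If frame $f$ is $j$-safe and $\mu$ is the mean vector in one of its rounds, then
$\cN_\mu(\Delta_j)\subseteq\cK_j(f)\subseteq\cN_\mu(2\Delta_j)$.
\end{lemma}
\begin{proof}
We use induction on $j$. For $j=0$, all three sets equal $\cP$. Let $j\ge1$.

The block that outputs $\cK_j(f)$ consists of frames $f'=f-D-u$ with $1\le u\le2n_j$. Since $2n_j+4n_{j-1}=4n_j$, all of them are $(j-1)$-safe, with the same $\mu$. By induction, the design lies in $\cN_\mu(2\Delta_{j-1})$. This set is contained in $\cK_i(f')$ for $i\le j-2$. So the block is clean, and by (ii) it is not faulty. By induction again, the set from which its design was chosen contains $\cN_\mu(2\Delta_j)$. Hence
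\[
|\langle\hat\mu-\mu,q\rangle|\le\Delta_j/5\qquad\text{for all }q\in\cN_\mu(2\Delta_j).
\]

Let $q^*$ be optimal for $\mu$. If $q$ has gap exactly $2\Delta_j$, then $\langle\hat\mu,q^*-q\rangle\ge8\Delta_j/5$. The same holds for larger gaps, by linearity along the segment from $q^*$ to $q$. This proves the second inclusion.

In particular, a maximizer $\hat q$ of $\langle\hat\mu,\cdot\rangle$ lies in $\cN_\mu(2\Delta_j)$. For $q\in\cN_\mu(\Delta_j)$, we get $\langle\hat\mu,\hat q-q\rangle\le7\Delta_j/5$. This proves the first inclusion.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
\begin{proof}
If $n_1>T/\Upsilon$, then $\mathcal R_T\le sT\le2\Upsilon\tau$, which suffices. Otherwise, let $j(f)\le J$ be the largest $j$ for which frame $f$ is $j$-safe.

By Lemma \ref{lem:safe}, the sets $\cK_i(f)$ with $i\le j(f)$ share an optimal point. So $\bar p\in\cK_{j(f)}(f)$, and $\bar p$ has gap at most $2\Delta_{j(f)}$. An approved level-$j$ design lies in $\cK_i(f)$ for $i=\min\{j(f),(j-2)_+\}$, so its gap is at most $2\Delta_{j(f)}+8\Delta_j$. The level-$j$ round of the frame therefore has regret at most $2\Delta_{j(f)}+8\lambda\Delta_j$.

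The intensities of level $j$ sum over all frames to at most $2\gamma_j\cdot2\Upsilon\ell=4\Upsilon n_j$. Let $U_j$ be the number of frames that are not $j$-safe. Then
\[
\mathcal R_T\le32J\Upsilon\tau+2J\Big(2\Upsilon\ell\Delta_J+\sum_{j=1}^J2\Delta_j\,\E U_j\Big).
\]
Conditions (i) and (ii) give
\[
U_j\le(\Upsilon+1)(jD+4n_j+1)+(j+1)(4n_j+1)\sum_{i\le j}F_i .
\]
Now use $n_j\Delta_j=\ell\Delta_J=\tau$, $j\Delta_j\le s$ and Lemma \ref{lem:faults}. We obtain $\mathcal R_T\le CJ^4\Upsilon(\tau+sD)$. The theorem follows from $J\le\log_2T$ and $\tau\le8000L\kappa$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\begin{proof}
Take $\mathbf A=0$. Let $r'=r-1$ and $M=\lfloor e^H\rfloor$. In this proof, $\ell=\lfloor T/\Upsilon\rfloor$. We count only the first $\Upsilon\ell\ge T/2$ rounds, which form $\Upsilon$ segments of length $\ell$.

A candidate $u\in[M]$ consists of disjoint sets of items $S_{u,1},\dots,S_{u,r'}$. Its subspace is spanned by their indicators and the all-ones vector. Under $\PP_u$, each segment draws independent uniform signs $\sigma_1,\dots,\sigma_{r'}$. Rewards are Bernoulli, with mean $\frac12+\epsilon\sigma_a$ on $S_{u,a}$ and $\frac12$ elsewhere. A lower bound on the average over the signs also holds for some fixed signs. It suffices to treat the three terms of $\Psi$ separately. In Steps 1--3, we give the agent immediate feedback.

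\emph{Step 1: Change of measure.} For each segment and each $a$, let the pulls of items in $S_{u,a}$ read successive bits from a tape. Let $\PP_0$ be the law under which the tapes are fair. Under $\PP_0$, the likelihood ratio of the first $n$ bits of one tape has second moment
\[
\tfrac12\big[(1+4\epsilon^2)^n+(1-4\epsilon^2)^n\big]\le\cosh(4\epsilon^2n)\le e^{8\epsilon^4n^2}.
\]
Choose
\begin{equation}\label{eq:eps}
\epsilon=\min\Big\{\frac12,\ \Big(\frac{H}{16r\Upsilon}\Big)^{1/4}\frac1{\sqrt n}\Big\}.
\end{equation}
Let an event $E$ depend on the tapes only through their first $n$ bits. By the Cauchy--Schwarz inequality, $\PP_u(E)\le e^{H/4}\sqrt{\PP_0(E)}$. Since $H\ge8\ln(NT)$,
\begin{equation}\label{eq:transfer}
\PP_0(E)\le NT^2/M\quad\Longrightarrow\quad\PP_u(E)\le1/16 .
\end{equation}

\emph{Step 2: The middle term in case (a).} Let $k=\lfloor s/r'\rfloor$, so that $kr'\ge s/2$. Let $\omega=6ks/N$; the assumptions give $3H\le\omega\le k/4$. A super arm \emph{hits} $u$ if it has at least $\omega$ arms in some $S_{u,a}$.

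Draw the candidates independently, each as a uniformly random tuple of disjoint $k$-sets. By F2, a fixed super arm hits a fixed candidate with probability at most $r2^{-\omega}\le1/(4M)$. The probability that some super arm hits $N$ candidates is therefore at most $2^N4^{-N}<1$. Fix a family for which this does not happen.

Let $E_u$ be the event that the agent ever hits $u$. Before the first hit, each tape is read at most $n=\lfloor\ell\omega\rfloor$ times. Under $\PP_0$, the law of the actions does not depend on $u$, so $\sum_u\PP_0(E_u)\le NT$. By \eqref{eq:transfer}, some $u$ has $\PP_u(E_u)\le1/16$.

In each round, the expected optimal payoff exceeds $s/2$ by $\epsilon kr'/2$. The agent's expected payoff exceeds $s/2$ by at most $\epsilon kr'(\frac14+\frac1{16})$. So the regret is at least $c\epsilon sT$. Since $n\le12s^2T/(Nr\Upsilon)$, \eqref{eq:eps} gives the bound $c\min\{sT,\sqrt{NT}(rH\Upsilon)^{1/4}\}$.

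\emph{Step 3: The middle term in case (b).} The context $(a,v)$ is uniform on $[r']\times[N]^M$. The set $S_{u,a}$ consists of the items $((a,v),v_u)$. Given the past and its random seed, the agent uses a rule $\phi$ that maps contexts to arms. The rule \emph{hits} $u$ if $\PP_v(\phi(a,v)=v_u)>2/N$ for some $a$.

Among any $m$ candidates, let $Z_i$ count those with $v_u=i$. Then
\begin{equation}\label{eq:load}
\E\max_i|Z_i-\E Z_i|\le\Big(\sum_i\Var Z_i\Big)^{1/2}\le\sqrt m .
\end{equation}
So, for fixed $a$, their agreement probabilities with $\phi$ sum to at most $m/N+\sqrt m$. Taking $m=N^2$ shows that a rule hits fewer than $rN^2\le NT$ candidates.

Let $n=\lceil12\ell/(Nr')\rceil\ge6\ln T$. By F2, the probability that some tape is read more than $n$ times before the first hit is at most $r\Upsilon2^{-n}\le1/16$. Let $E_u$ be the event that a hit occurs before any such overflow. As in Step 2, $\sum_u\PP_0(E_u)\le NT^2$, so some $u$ has $\PP_u(E_u)\le1/16$.

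For this $u$, the regret per round is at least $\epsilon(\frac12-\frac2N-\frac18)\ge\epsilon/8$. Since $n\le CT/(Nr\Upsilon)$, we get the same bound as in Step 2.

\emph{Step 4: The outer terms.} Reveal $u$ to the agent. Let $k=\lfloor s/r'\rfloor$ in case (a) and $k=1/r'$ in case (b). Given the past, the expected number of selected items of $S_{u,a}$ lies in $[0,k]$. Let $d_a$ be the total variation distance between the laws of the agent's history under the two values of the current sign $\sigma_a$. The regret of the round is then at least $\frac{\epsilon k}2\sum_a(1-d_a)$.

For $\epsilon\le1/4$, the divergence between these two laws is at most $16\epsilon^2\ell k$. Take $\epsilon=(32\ell k)^{-1/2}$. Pinsker's inequality gives $d_a\le1/2$, and the regret is at least $c\sqrt{sr\Upsilon T}$.

Finally, take $\epsilon=1/2$. In the first $\min\{D,\ell\}$ rounds of a segment we have $d_a=0$. This gives regret at least $c\min\{s\Upsilon D,sT\}$.
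\end{proof}

\subsubsection{Proof of Corollary \ref{cor}}\label{app:cor}
\begin{proof}
We may assume $r\le N$. The policy replaces each observed reward $g$ by a coin with bias $(1+2g)/4$, which halves all gaps. Let $\cF$ consist of the spans of $\mathbf 1$ and the columns of $U'$. Here $U'$ ranges over the $N\times r$ matrices whose entries are multiples of $(NT)^{-2}$ in $[-1,1]$. We may take $H=Nr\ln(3N^2T^2)$. Run CAST with dimension $r+1$ and with $\max\{\Upsilon,\lceil H\rceil\}$ as the number of changes.

Write $\mu_t=U\theta_t$, where $U$ has $r$ orthonormal columns, so that $\|\theta_t\|_1\le N$. Round $U$ to a matrix $U'$ as above. The Bernoulli environment with means $\frac14\mathbf 1+\frac12U'\theta_t$ is covered by Theorem \ref{thm:upper}. Its means differ from those of the coins by at most $1/(2NT^2)$. Coupling the at most $NT$ coins shows that the two regrets differ by at most $2s$. This proves the upper bound.

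Under the additional conditions, the second and fourth terms are at most the first. The lower bound is Step 4 above, which needs only $2\le r\le s\le N/2$ and holds when the structure is revealed.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:adapt}}\label{app:adapt}
\begin{proof}
\emph{Construction.} Let $K=N-1$, $M=\lfloor e^H\rfloor$ and $\ell=\lceil T/\Upsilon\rceil$. The arms are $0,1,\dots,K$. The context consists of independent uniform pairs $(v_u,\varsigma_u)\in[K]\times\{\pm1\}$, one for each $u\in[M]$. Rewards are Bernoulli. Arm $0$ has mean $\frac12+\frac\epsilon2$, and arm $i\ge1$ has mean $\frac12+\epsilon\sigma\varsigma_u\mathbb I\{i=v_u\}$. For each $u$, these means lie in a three-dimensional space that does not depend on $\epsilon$.

Under $\PP_0$, $\sigma=0$ throughout. Under $\PP_u$, $\sigma$ is a fresh uniform sign in each segment of $\ell$ rounds. For a small absolute constant $c_0$, let
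\[
\epsilon^3=\frac{c_0HN^2}{\ell R_0\ln T}.
\]
The assumptions give $\epsilon^3\le c_0$, so $\epsilon\le1/4$. It suffices to prove $R_1\ge\epsilon T/64$. Since $R_1\ge R_0$, we may assume $B:=8R_0/\epsilon\le T/8$.

Let $E$ be the event that arms other than $0$ are pulled fewer than $B$ times. Markov's inequality gives $\PP_0(E)\ge3/4$. We claim that
\begin{equation}\label{eq:claim}
\frac1M\sum_u\PP_u(E)\ge\frac12 .
\end{equation}
With probability at least $3/4$, at least $T/4$ rounds have $\sigma\varsigma_u=1$. On $E$, arm $0$ is played in at least $T/8$ of them, at regret $\epsilon/2$ each. So \eqref{eq:claim} implies $R_1\ge\epsilon T/64$.

\emph{Stopping.} To prove \eqref{eq:claim}, let the policy switch to arm $0$ for good once $E$ fails. This does not affect the probability of $E$. Call a pull of $v_u$ \emph{marked}. Let $m_u$ be the posterior mean of the current sign under $\PP_u$. Say that the agent's rule $\phi$ \emph{hits} $u$ if
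\[
\PP(\phi=v_u)>\PP(\phi\ne0)/K+1/T,
\]
with probabilities over the context. By \eqref{eq:load}, a rule hits fewer than $T^2$ candidates. Let $n=18\ell/N$. We \emph{stop} $u$ at the start of the first round in which
\begin{enumerate}
\item[(1)] the rule hits $u$, or
\item[(2)] there have been at least $48B/N$ marked pulls, or
\item[(3)] $|m_u|>\bar m:=10\epsilon\sqrt{n\ln T}$.
\end{enumerate}

Let $L_u$ be the stopped likelihood ratio of $\PP_u$ to $\PP_0$. At a marked pull with reward $g$, it is multiplied by $1+2\epsilon m_u\xi$, where $\xi=\varsigma_u(2g-1)$ is a fair sign under $\PP_0$. Since $B\ge32N$, there are at most $49B/N$ such factors. Hence, at all times and for small $c_0$,
\begin{equation}\label{eq:second}
\E_0L_u^2\le\exp\big(4\epsilon^2\bar m^2\cdot49B/N\big)=\exp(Cc_0H)\le e^{H/2}.
\end{equation}

We now show that each of the three reasons causes the stop with $\PP_u$-probability at most $1/16$, on average over $u$. For (1), \eqref{eq:second} and the Cauchy--Schwarz inequality give the bound $\sqrt{e^{H/2}T^3/M}\le1/16$. For (2), the expected number of marked pulls before a hit is at most $(B+1)/K+1\le3B/N$, and Markov's inequality applies.

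For (3), a round before a hit has a marked pull with conditional probability at most $3/N$. By F2, a segment has more than $n$ such pulls with probability at most $2^{-n}\le T^{-12}$. Let $S$ be the running sum of $\xi$ in the segment. During the first $n$ marked pulls, Hoeffding's maximal inequality gives $|S|\le2\epsilon n+\sqrt{6n\ln T}$, except with probability $2T^{-3}$. In that case,
\[
|m_u|=|\tanh(S\operatorname{artanh}2\epsilon)|\le\min\{1,3\epsilon|S|\}\le\bar m .
\]
A union bound over the segments completes this case.

\emph{The mixture is close to $\PP_0$.} Let $\bar L=\frac1M\sum_uL_u$, a martingale under $\PP_0$. Put $a_u=L_um_u$ before $u$ is stopped and $a_u=0$ afterwards. Whichever arm is pulled, the squared increment of $\bar L$ is at most
\[
\frac{4\epsilon^2}{M^2}\sum_{i=1}^K\Big(\sum_ua_u\varsigma_u\mathbb I\{v_u=i\}\Big)^2 .
\]
The signs $\varsigma_u$ are fresh and independent. So this expression has expectation $4\epsilon^2M^{-2}\sum_u\E_0a_u^2\le e^{H/2}/M$. At the end of the game, $\E_0(\bar L-1)^2\le Te^{H/2}/M\le1/256$. Consequently,
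\[
\frac1M\sum_u\PP_u(E)\ge\E_0[\bar L\,\mathbb I_E]-\frac1M\sum_u\PP_u(u\text{ is stopped})\ge\frac34-\frac1{16}-\frac3{16}=\frac12 .\qedhere
\]
\end{proof}

\end{document}
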